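# Cost-Aware Q-Learning without Ergodicity: Sharp Stepsize Thresholds and Convergence Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In a cost-aware Markov decision process, a policy is judged by its average reward divided by its average cost. Suttle et al. (2021) proved that their two-timescale algorithm, CARVI Q-learning, solves this problem when every policy is ergodic and all rewards and costs are positive. This paper shows that the same algorithm solves every finite instance whose policies have positive average cost. No condition on the chain structure is needed, although the Q-values may then diverge. For stepsizes $n^{-\lambda}$ and $n^{-\mu}$ with $0<\lambda<\mu\le1$, the ratio estimate converges almost surely to the optimum on all instances if and only if $\lambda+2\mu>2$. The greedy policy is eventually optimal on all instances if and only if $\lambda>2/3$. The paper also determines the exact worst-case almost sure rate when $\mu<1$, and gives one stepsize schedule that attains error $O(n^{-1/2}\log^2n)$ on every instance.

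## 1. Introduction

Many sequential decisions are evaluated by efficiency: return per unit of risk, throughput per unit of energy, or revenue per unit of spending. Cost-aware Markov decision processes (CAMDPs) express such goals as a ratio of two long-run averages. To solve them by reinforcement learning (RL), Suttle et al. (2021) proposed cost-aware relative value iteration (CARVI) Q-learning. Their main result, Theorem 2 of that paper, gives almost sure (a.s.) convergence to the optimal ratio and action values. It assumes that every policy is ergodic, and it gives no rate.

Ergodicity excludes any problem with an irreversible event, such as a default or a breakdown. The existing proof also relies on it. Two-timescale arguments replace the fast iterate by its equilibrium, and in a multichain problem that equilibrium may not exist. The Q-values then drift to infinity, the sampling noise grows with them, and they retain a memory of all earlier ratio estimates.

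**Contribution.** We determine when CARVI Q-learning works on arbitrary finite CAMDPs. Like Suttle et al., we analyze the synchronous tabular algorithm.

First, we remove ergodicity and allow rewards and costs of either sign, requiring only that the denominator of the objective be positive. Under explicit stepsize conditions, we prove convergence of the ratio, eventual optimality of the greedy policy, and a convergence rate (Theorem 1). With a schedule that uses no knowledge of the instance, the rate is $n^{-1/2}\log^2n$. Proposition 1 covers irregular stepsizes in weakly communicating problems and contains the theorem of Suttle et al. as a special case.

Second, we show that the conditions and the rate are sharp for polynomial stepsizes (Theorem 2). For fast stepsize $n^{-\lambda}$ and slow stepsize $n^{-\mu}$, with $0<\lambda<\mu\le 1$, there are three regimes.

| Exponents | Ratio estimate | Greedy policy |
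|---|---|---|
| $\lambda+2\mu\le2$ | can be a.s. unbounded | can fail infinitely often |
| $\lambda+2\mu>2$, $\lambda\le2/3$ | converges to the optimum | can fail infinitely often |
| $\lambda>2/3$ | converges to the optimum | is eventually optimal |

**Related Work.** The reduction of a ratio to a parametric difference is due to Dinkelbach (1967). Ren & Krogh (2005) studied fractional objectives for Markov decision processes (MDPs).

Relative value iteration (RVI) Q-learning was introduced by Abounadi et al. (2001). Its convergence was extended to weakly communicating MDPs and semi-Markov decision processes (SMDPs), with asynchronous updates, by Wan et al. (2024) and Yu et al. (2025). Mean-square rates are known for weakly communicating MDPs (Kar et al., 2026) and, for multi-step variants, for unichain SMDPs (Saha et al., 2026). Yu & Heidt (2026) treat ordinary average reward in multichain MDPs by decomposing the model into communicating parts.

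A weakly communicating CAMDP with positive costs can be solved as an SMDP by reading costs as holding times. For multichain problems, the usual transformation (Schweitzer, 1971) changes the objective. Suppose the process is absorbed with equal probability in states with reward and cost $(1,1)$ and $(1,3)$. The CAMDP objective is $1/2$, while the transformed model has gain $2/3$. The results above therefore do not cover our setting, and we know of no earlier guarantee for a Q-learning method in it.

Classical two-timescale theory (Borkar, 2008) has been extended to nonconvergent iterates (Borkar, 2024) and to nonexpansive maps (Chandak, 2025). Our difficulty is that both the fast iterate and its noise are unbounded.

We borrow several tools. Lemma 3 combines a polyhedral error bound (Hoffman, 1952; Robinson, 1981) with the residual estimate of Cominetti et al. (2014). Kar et al. (2026) and Zurek & Chen (2026) obtain contraction from an error bound in the same way for weakly communicating MDPs. Subtracting a filtered noise sequence follows Tsitsiklis (1994) and Wainwright (2019). Separating recurrent from transient state-action pairs follows the theory of end components (de Alfaro, 1997).

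## 2. Background and Model

We first fix notation for multichain MDPs and then state the ratio problem. All norms and distances are in the supremum norm.

**Reinforcement Learning.** Let $\mathcal S$ and $\mathcal A$ be finite state and action sets, $p$ a transition kernel, and $s_{\rm ref}$ the initial state. Let $\mathcal X=(\mathcal S\times\mathcal A)\cup\{o\}$, where $o$ is an extra index with $p(s_{\rm ref}\mid o)=1$. For $V\in\mathbb R^{\mathcal S}$ and $X\in\mathbb R^{\mathcal X}$, put
$$(PV)(x)=\sum_{s'}p(s'\mid x)V(s'),\qquad (MX)(s)=\max_aX(s,a).$$

Let $\Pi$ be the set of deterministic stationary policies. Each $\pi\in\Pi$ defines a stochastic matrix on $\mathcal X$ by $(P_\pi X)(x)=\sum_{s'}p(s'\mid x)X(s',\pi(s'))$. Its Cesàro limit is $P_\pi^\infty$. The optimal gain for a reward $f\in\mathbb R^{\mathcal X}$ is the componentwise maximum
$$g(f)=\max_{\pi\in\Pi}P_\pi^\infty f.$$

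We call $H$ *harmonic* if $H=PMH$. Let $\mathcal H$ be the set of harmonic vectors, and let $d(X)=\operatorname{dist}(X,\mathcal H)$. A harmonic $H$ satisfies $P_\pi H\le H$, with equality for greedy $\pi$, so $g(H)=H$. In a weakly communicating MDP every $g(f)$ is constant (Puterman, 2014, Section 8.3), and hence $\mathcal H$ consists of the constant vectors.

**Cost-Aware MDP.** A CAMDP has a reward $r$ and a cost $c$, both real functions on $\mathcal S\times\mathcal A$. Set $r(o)=c(o)=0$. The long-run averages from $s_{\rm ref}$ are $J_r(\pi)=(P_\pi^\infty r)(o)$ and $J_c(\pi)=(P_\pi^\infty c)(o)$. Our only assumption on the model is the following.

**Assumption 1.** *$c_0:=\min_{\pi\in\Pi}J_c(\pi)>0$.*

Write $c_1=\max_{\pi\in\Pi} J_c(\pi)$, and define
$$\rho^*=\max_{\pi\in\Pi}\frac{J_r(\pi)}{J_c(\pi)},\qquad \kappa_\pi(\rho)=J_r(\pi)-\rho J_c(\pi),\qquad \kappa(\rho)=\max_{\pi\in\Pi}\kappa_\pi(\rho).$$
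The function $\kappa$ is piecewise linear with slopes in $[-c_1,-c_0]$, and $\rho^*$ is its only zero. A policy is *optimal* if it attains $\rho^*$, that is, if $\kappa_\pi(\rho^*)=0$. Randomized policies do no better, because deterministic policies maximize the averages of $-c$ and of $r-\rho^*c$.

Let $f^*=r-\rho^*c$ and $g^*=g(f^*)$, so that $g^*(o)=0$. Let $M^*$ maximize only over the actions that maximize $g^*(s,\cdot)$. Define
$$FX=f^*-g^*+PM^*X,\qquad \mathcal Q=\{X:FX=X\},\qquad \mathcal Q_0=\{X\in\mathcal Q:X(o)=0\}.$$
Under ergodicity, $g^*=0$ and $\mathcal Q_0$ is the single point $Q^*$ of Suttle et al. We need the following consequence of classical multichain theory.

**Lemma 1.** *The set $\mathcal Q$ is nonempty. For every $f$, the gain $g(f)$ is harmonic, and there is a vector $b$ with $f+PMb\le b+g(f)$ and $\|b\|\le C\|f\|$, where $C$ depends only on $p$.*

## 3. Algorithm

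**Cost-Aware RVI Q-learning.** We study the algorithm of Suttle et al. without modification, taking the initial state as its reference state.

> **Algorithm 1** Synchronous CARVI Q-learning
>
> **Initialization:** Fix $Q_1$, $\rho_1$, and deterministic positive stepsizes $\alpha_n,\beta_n$.
>
> **for** $n=1,2,\dots$
>
> 1. Set $V_n=MQ_n$ and $v_n=V_n(s_{\rm ref})$.
> 2. For each $(s,a)$, draw $s'\sim p(\cdot\mid s,a)$ independently of earlier rounds, and set
> $$Q_{n+1}(s,a)=Q_n(s,a)+\alpha_n[r(s,a)-\rho_nc(s,a)+V_n(s')-v_n-Q_n(s,a)].$$
> 3. Set $\rho_{n+1}=\rho_n+\beta_nv_n$.

Let $\hat P_n$ be the zero-one kernel sampled in round $n$, with row $o$ pointing to $s_{\rm ref}$. As in Abounadi et al. (2001), we add back the accumulated offset. Put
$$Q_n(o)=0,\qquad u_n=\sum_{k<n}\alpha_kv_k,\qquad U_n=Q_n+u_n\mathbf 1,\qquad \varepsilon_n=\beta_n/\alpha_n.$$
Direct substitution gives the following identities.

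**Lemma 2.** *We have $U_n(o)=u_n$, $v_n=(PMU_n-U_n)(o)$, and*
$$U_{n+1}=U_n+\alpha_n(r-\rho_nc+\hat P_nMU_n-U_n),\tag{1}$$
$$\rho_{n+1}-\rho_n=\varepsilon_n(u_{n+1}-u_n).\tag{2}$$

The ratio estimate is thus driven by the increments of one coordinate of an undiscounted value iteration. We will estimate these increments over long windows, which does not require $Q_n$ or $v_n$ to converge.

## 4. Convergence Analysis

This section builds up to our main result, Theorem 1. Proofs appear in the supplementary material. Define
$$t_n=\sum_{k<n}\alpha_k,\qquad \sigma_n=\sum_{k<n}\beta_k,\qquad \delta_n=\sqrt{\alpha_n\log n}.$$
We call $t_n$ fast time and $\sigma_n$ slow time.

**Assumption 2.** *We have $\sigma_n\to\infty$. The sequences $\alpha_n,\delta_n,\varepsilon_n$ tend to zero and are eventually nonincreasing. For some $K$ and all large $n$,*
$$\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\le1,\qquad \frac1{\varepsilon_{n+1}}-\frac1{\varepsilon_n}\le K\alpha_n.$$

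This regularity condition holds for $\alpha_n=n^{-\lambda}$ and $\beta_n=n^{-\mu}$ whenever $0<\lambda<\mu\le1$. It does not require square summability.

Set $\ell_n=1$ if the MDP is weakly communicating and $\ell_n=t_n$ otherwise. The noise that reaches the ratio estimate has size
$$\psi_n=\delta_n(1+\varepsilon_n\ell_n).$$

Below, $C$ is a constant that may depend on the instance, the initial values and the stepsizes. Indices are taken large enough that $\alpha_n\le1/2$, $t_n\ge1$, and the eventual properties in Assumption 2 hold. We write $R_n=1+\max_{k\le n}|\rho_k|$.

**Faster Timescale.** We begin with two deterministic lemmas.

**Lemma 3.** *Let $GX=f+PM'X$, where $M'$ maximizes over given nonempty action sets. Suppose $G$ has a fixed point, and let $d_G$ be the distance to its fixed-point set. There are $d_0>0$ and $C,T_0<\infty$ such that:*

*(a) $d_G(X)\le C\|GX-X\|$ whenever $\|GX-X\|\le2d_0$.*

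*(b) If $X_{k+1}=X_k+\alpha_k(GX_k-X_k)$ and $t_n-t_m\ge T_0$, then*
$$d_G(X_n)\le d_G(X_m)-\tfrac12\min\{d_G(X_m),d_0\}.$$

*When $f=0$, one can take $d_0=\infty$.*

Let $\Phi^f_{m,n}(X)$ be the value at step $n$ of the recursion $X_{k+1}=X_k+\alpha_k(f+PMX_k-X_k)$ started from $X_m=X$. The next estimate takes the place of a fast equilibrium. Its error depends on neither the horizon nor the size of the starting vector.

**Lemma 4.** *For all $H\in\mathcal H$, all $f$, and all $n\ge m$,*
$$\big\|\Phi^f_{m,n}(H)-g\big(H+(t_n-t_m)f\big)\big\|\le C\|f\|.$$

To account for sampling, let $(X^m_k)_{k\ge m}$ solve (1) with $P$ in place of $\hat P_k$, using the same $\rho_k$ and starting from $X^m_m=U_m$.

**Lemma 5.** *Under Assumption 2, a.s., for all large $m$ and all $n\ge m$,*
$$\|U_n-X^m_n\|\le CR_n\delta_m(\ell_m+t_n-t_m).$$
*If also $\psi_n\to0$, then $\varepsilon_nd(U_n)/R_n\to0$ a.s.*

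The term $\ell_m$ is added to the window length and not multiplied by it. The reason is that the large noise arises at pairs that every policy visits only a bounded expected number of times. The sharp threshold depends on this.

**Slower Timescale.** For the next two lemmas, suppose that Assumptions 1 and 2 hold and that $\psi_n\to0$. Over a short interval of slow time, the ratio estimate is close to a convex piecewise linear function.

**Lemma 6.** *There are random numbers $\Gamma_{m,\pi}\ge0$ with $\min_\pi\Gamma_{m,\pi}=0$ such that, a.s., whenever $h=\sigma_n-\sigma_m\in[0,1]$,*
$$\Big|\rho_n-\rho_m-\max_{\pi\in\Pi}\{h\kappa_\pi(\rho_m)-\Gamma_{m,\pi}\}\Big|\le(Ch^2+o(1))R_n.$$
*Here $o(1)\to0$ as $m\to\infty$, uniformly in $n$.*

The offsets $\Gamma_{m,\pi}$ carry the memory of the fast iterate. Let $\bar\rho$ be the linear interpolation with $\bar\rho(\sigma_n)=\rho_n$. A *limit path* is a locally uniform limit on $\mathbb R$ of shifts $\bar\rho(s_i+\cdot)$ with $s_i\to\infty$.

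**Lemma 7.** *Almost surely, $\{\rho_n\}$ is bounded, and every such sequence of shifts has a convergent subsequence. Every limit path $z$ is nondecreasing, and its right derivative at each $s$ lies in $\{\kappa_\pi(z(s)):\pi\in\Pi\}$.*

These properties rule out oscillation and lead to the main theorem.

**Theorem 1.** *Consider any finite CAMDP. Suppose that Assumptions 1 and 2 hold and that $\psi_n\to0$. Then the following hold a.s.*

*(i) $\rho_n\to\rho^*$ and $Q_n/t_n\to g^*$.*

*(ii) If $\ell_n\delta_n\to0$, then $\operatorname{dist}(Q_n-t_ng^*,\mathcal Q_0)\to0$, and for all large $n$ every $\pi\in\Pi$ that is greedy for $Q_n$ is optimal.*

*(iii) If, for some $\gamma\in(0,c_0)$ and all large $m\le n$,*
$$\psi_m\le C\psi_ne^{\gamma(\sigma_n-\sigma_m)},\tag{3}$$
*then $|\rho_n-\rho^*|=O(\psi_n)$.*

**Corollary 1.** *Under Assumption 1 alone, the following hold a.s.*

*(a) Let $\alpha_n=n^{-\lambda}$ and $\beta_n=n^{-\mu}$, where $0<\lambda<\mu\le1$ and $\lambda+2\mu>2$. Then $\rho_n\to\rho^*$. If $\mu<1$, or if $\mu=1$ and $c_0>\lambda/2$, then*
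$$|\rho_n-\rho^*|=O\big(n^{1-\mu-\lambda/2}\sqrt{\log n}\big).$$
*If $\lambda>2/3$, the greedy policies are eventually optimal.*

*(b) Let $\alpha_n=n^{-1}\log^{1/2}(n+1)$ and $\beta_n=n^{-1}\log^{1/4}(n+1)$. Then $|\rho_n-\rho^*|=O(n^{-1/2}\log^2n)$, and the greedy policies are eventually optimal.*

In weakly communicating problems, the regularity in Assumption 2 can be replaced by the classical conditions.

**Proposition 1.** *Let the MDP be weakly communicating and satisfy Assumption 1. If $\sum\beta_n=\infty$, $\sum\alpha_n^2<\infty$ and $\varepsilon_n\to0$, then a.s. $\rho_n\to\rho^*$, $\operatorname{dist}(Q_n,\mathcal Q_0)\to0$, and the greedy policies are eventually optimal.*

**Remark.** The rates are asymptotic, with constants that depend on the instance and the sample path. Some dependence on the instance is unavoidable, since an arbitrarily rare transition to an absorbing state can change $\rho^*$ by a fixed amount.

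## 5. Worst-Case Evaluation

We now show, on two small instances, that Corollary 1(a) is sharp.

**Example Setup.** Both instances have states $\{0,+,-\}$, with $s_{\rm ref}=0$ and $c\equiv1$. The states $+$ and $-$ are absorbing, with rewards $3$ and $1$. In Instance A, state $0$ has one action, which earns $2$ and moves to $+$ or $-$ with equal probability. Instance B adds an action at $0$ that earns $1$ and stays at $0$. In both instances $\rho^*=2$, and staying is suboptimal. We start from $Q_1=0$ and $\rho_1=2$.

**Theorem 2.** *Let $\alpha_n=n^{-\lambda}$ and $\beta_n=n^{-\mu}$, with $0<\lambda<\mu\le1$.*

*(i) On Instance A, a.s.,*
$$\limsup_{n\to\infty}\frac{|\rho_n-\rho^*|}{n^{1-\mu-\lambda/2}\sqrt{\log n}}>0.$$
*In particular, $\{\rho_n\}$ is a.s. unbounded when $\lambda+2\mu\le2$.*

*(ii) On Instance B, if $\lambda\le2/3$, then a.s. staying is the unique greedy action at state $0$ for infinitely many $n$.*

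**Discussion.** Theorem 2 and Corollary 1 establish the table in Section 1, including its boundaries. The upper and lower rates agree even in the logarithmic factor.

The choice $(\lambda,\mu)=(0.55,0.7)$ meets every stepsize condition of Suttle et al., yet diverges on Instance A. Removing ergodicity from their theorem therefore requires an additional stepsize condition.

Finally, suppose the probability of moving to $+$ in Instance A is an unknown $\theta$. Then $\rho^*=1+2\theta$, and $n$ rounds reveal only $n$ coin flips. No estimator has error $o(n^{-1/2})$ uniformly in $\theta$, so the exponent in Corollary 1(b) is the best possible.

## 6. Conclusion

With suitable stepsizes, CARVI Q-learning finds the optimal ratio and an optimal policy in every finite CAMDP with positive average costs. For polynomial stepsizes we have identified exactly when each guarantee holds. Bounds with explicit constants, and asynchronous sampling in multichain problems, remain open.

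# Supplementary Material

## A. Proofs of the Convergence Results

Each map $X\mapsto X+\alpha_k(f+PM'X-X)$ is monotone and nonexpansive. Changing the starting point of such a recursion by $e$ and its rewards by $e_k$ therefore changes the final iterate by at most $\|e\|+\sum_k\alpha_k\|e_k\|$. We refer to this fact as *comparison*. For a window $[m,n]$ we write $T=t_n-t_m$.

We use three published results.

* **Optimality equations** (Puterman, 2014, Section 9.1). For any reward $f$, the optimal state gain $\bar g\in\mathbb R^{\mathcal S}$ is attained at all states by one $\pi\in\Pi$, and $\bar g=MP\bar g$. There is $V\in\mathbb R^{\mathcal S}$ with $\bar g+V=M(f+PV)$, where at each state the maximum is attained by an action that maximizes $P\bar g$.
* **Hoffman's bound** (Hoffman, 1952). For each matrix $A$ there is $C$ such that the distance from $x$ to any nonempty set $\{x':Ax'\le b\}$ is at most $C\|(Ax-b)^+\|$.
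* **Residual bound** (Cominetti et al., 2014). If $G$ is nonexpansive with a fixed point, and $X_{k+1}=X_k+\alpha_k(GX_k-X_k)$ with $\alpha_k\le1/2$, then
$$\|GX_n-X_n\|\le2d_G(X_m)/\sqrt T.\tag{4}$$

### A.1. Proof of Lemma 1

With $\bar g$ and $V$ as above, $g(f)=P\bar g$, which is harmonic. The vector $b=f+PV$ satisfies $Mb=\bar g+V$, and so $f+PMb=b+g(f)$. For $f=f^*$ we also have $M^*b=Mb$, and hence $b\in\mathcal Q$.

The inequality $f+PMb\le b+g(f)$ is equivalent to the linear system $(P_\pi-I)b\le g(f)-f$, $\pi\in\Pi$. This system is feasible, and its right side has norm at most $2\|f\|$. Hoffman's bound at the origin gives a solution with $\|b\|\le C\|f\|$. ∎

### A.2. Proof of Lemma 3

(a) Cover $\mathbb R^{\mathcal X}$ by the finitely many polyhedra on which a given policy $\pi$ attains $M'X$. On each of them, $GX-X=f+P_\pi X-X$ is affine. If the polyhedron contains a fixed point, Hoffman's bound gives $d_G(X)\le C\|GX-X\|$ on it. Otherwise its image under $G-I$ is a closed polyhedron that misses the origin, so the residual is bounded below by a positive number. Choose $2d_0$ smaller than all these numbers. When $f=0$, every polyhedron contains the fixed point $0$, and no restriction is needed.

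(b) Suppose $d_G(X_m)\le d_0$. By (4) and (a), $d_G(X_n)\le d_G(X_m)/2$ once $T\ge T_0:=\max\{1,16C^2\}$.

If $d_G(X_m)>d_0$, join $X_m$ to a nearest fixed point, and let $X'_m$ be the point of this segment at distance $d_0$ from the fixed point. The recursion started from $X'_m$ ends within $d_0/2$ of the fixed-point set. By comparison, it also ends within $d_G(X_m)-d_0$ of $X_n$. ∎

### A.3. Proof of Lemma 4

We may assume $T>0$. Write $T_k=t_k-t_m$.

*Lower bound.* Fix $\pi$, and let $Y_m=0$ and $Y_{k+1}=Y_k+\alpha_k(f+P_\pi Y_k-Y_k)$. The deviation matrix of $P_\pi$ gives $f=P_\pi^\infty f+(I-P_\pi)b$ with $\|b\|\le C\|f\|$. At each step, $Y_k-T_kP_\pi^\infty f-b$ is multiplied by a stochastic matrix. Hence
$$\|Y_n-TP_\pi^\infty f\|\le C\|f\|.\tag{5}$$
Since $H\ge P_\pi^\infty H$, induction gives $\Phi^f_{m,n}(H)\ge P_\pi^\infty H+Y_n$. Maximizing over $\pi$ proves the lower bound.

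*Upper bound.* With $b$ from Lemma 1, induction gives $\Phi^f_{m,k}(0)\le T_kg(f)+b+\|b\|$. Thus, for every $f$,
$$\Phi^f_{m,n}(0)\le Tg(f)+C\|f\|.\tag{6}$$

Now put $q=(g(H+Tf)-H)/T$. Since $g$ is nonexpansive and $g(H)=H$, we have $\|q\|\le\|f\|$. Applying $P_\pi^\infty$ to $H+Tq\ge P_\pi^\infty(H+Tf)$ gives $P_\pi^\infty(f-q)\le0$. Hence $g(f-q)\le0$.

Each $H+T_kq$ is a convex combination of two harmonic vectors, so $PM(H+T_kq)\le H+T_kq$. Subadditivity of $M$ and induction give
$$\Phi^f_{m,k}(H)\le H+T_kq+\Phi^{f-q}_{m,k}(0),\qquad m\le k\le n.$$
Take $k=n$ and apply (6) to $f-q$. ∎

### A.4. Proof of Lemma 5

*Step 1: recurrent pairs.* Let $\mathcal E$ be the set of indices that are recurrent under some $P_\pi$, and let $\chi$ be the indicator of its complement. We claim that
$$PMb\le b\ \text{ and }\ x\in\mathcal E\quad\Longrightarrow\quad(\hat P_kMb)(x)=(PMb)(x).\tag{7}$$
Take $\pi$ under which $x$ is recurrent. Since $b\ge PMb\ge P_\pi b$, the vector $b$ is constant on the recurrent class of $x$, and both inequalities are equalities there. Thus $(Mb)(s')=b(s',\pi(s'))=b(x)$ for every possible successor $s'$ of $x$. This proves (7).

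Since $g(\chi)=0$, Lemma 1 gives $b$ with $\chi+PMb\le b$. By adding a constant we may assume $b\ge1$. Put $N=b-\chi\ge0$. Let $\tilde P_k$ equal $\hat P_k$ on the rows in $\mathcal E$ and $P$ on the other rows. Applying (7) to $b$ and to harmonic vectors gives
$$\tilde P_kM(N+\chi)\le N,\qquad |((\hat P_k-P)MX)(x)|\le2d(X)\quad(x\in\mathcal E).\tag{8}$$
In the weakly communicating case, use instead $\mathcal E=\mathcal X$ and $N=\chi=0$. Then (8) holds because harmonic vectors are constant.

*Step 2: decomposition.* Fix $m$ and write $X_k=X^m_k$. Apply Lemma 3 with $G=PM$, together with comparison. Over a block of fast length in $[T_0,T_0+1]$ ending at $k$, the distance $d(X)$ is halved, up to an additive $CR_k$. Over a shorter block it grows by at most $CR_k$. So, for a constant $\nu\in(0,1/4]$,
$$d(X_k)\le C\big(R_k+d(U_m)e^{-\nu(t_k-t_m)}\big).\tag{9}$$
Also $\|U_k\|\le CR_kt_k$, by (1).

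Define $\xi_k=(\hat P_k-P)MX_k$ on $\mathcal E$, and $\xi_k=(\hat P_k-P)MU_k$ elsewhere. These are martingale differences, and
$$U_{k+1}-X_{k+1}=(1-\alpha_k)(U_k-X_k)+\alpha_k\big[\tilde P_k(MU_k-MX_k)+\xi_k\big].\tag{10}$$

*Step 3: concentration.* Let $Z_m=0$ and $Z_{k+1}=(1-\alpha_k)Z_k+\alpha_k\xi_k$. Then
$$Z_n=\sum_{k=m}^{n-1}w_k\xi_k,\qquad w_k=\alpha_k\prod_{j=k+1}^{n-1}(1-\alpha_j).$$
Assumption 2 gives $\alpha_k(1-\alpha_{k+1})\le\alpha_{k+1}$, so $w_k\le2\alpha_n$. We also have $\sum_kw_k\le1$ and $w_k\le2\alpha_ke^{-(t_n-t_k)}$. Therefore
$$\sum_kw_k^2\le2\alpha_n,\qquad\sum_kw_k^2e^{-2\nu(t_k-t_m)}\le C\alpha_ne^{-2\nu(t_n-t_m)}.$$

Condition on the rounds before $m$, and apply Azuma's inequality to each coordinate of $\sum_kw_k\xi_k\mathbf 1\{R_k\le2^i\}$, with failure probability $2n^{-4}$. The increments are bounded using (8), (9) and $\|U_k\|\le CR_kt_k$. The updates have linear growth, so $R_n\le C^n$, and only $O(n)$ values of $i$ are needed. Take a union bound over $i$, the coordinates and $m\le n$, and apply the Borel–Cantelli lemma. Choosing $i$ with $R_n\le 2^i\le 2R_n$, we obtain a.s., for all large $m$ and all $n\ge m$,
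$$|Z_n|\le C\delta_m\big(R_n+d(U_m)e^{-\nu(t_n-t_m)}+R_nt_n\chi\big)$$
componentwise.

*Step 4: propagation.* Fix $n$. For $m\le k\le n$ we have $|Z_k|\le z_k+\bar z\chi$, where
$$z_k=C\delta_m\big(R_n+d(U_m)e^{-\nu(t_k-t_m)}\big),\qquad\bar z=C\delta_mR_nt_n.$$
By (10), $E_k=U_k-X_k-Z_k$ satisfies $E_m=0$ and
$$|E_{k+1}|\le(1-\alpha_k)|E_k|+\alpha_k\tilde P_kM(|E_k|+|Z_k|).$$
Induction using (8) gives $|E_k|\le\bar zN+\sum_{j=m}^{k-1}\alpha_jz_j$. The terms in $\bar z$ vanish in the weakly communicating case, and otherwise $t_n=\ell_m+T$. In both cases,
$$\|U_n-X_n\|\le C\delta_m\big(R_n(\ell_m+T)+d(U_m)\big).\tag{11}$$

*Step 5: distance to $\mathcal H$.* For large $n$, let $m$ be the largest index with $t_n-t_m\ge T_0$. Step 2 and (11) give
$$\frac{d(U_n)}{R_n}\le\frac34\,\frac{d(U_m)}{R_m}+C(1+\ell_m\delta_m).\tag{12}$$
If $\ell_n\equiv1$, this shows that $d(U_n)\le CR_n$ for large $n$. Otherwise $d(U_n)\le\|U_n\|\le CR_nt_n$. Substituting these bounds into (11) proves the first claim.

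For the second claim, (12) shows that $a_n=\varepsilon_nd(U_n)/R_n$ satisfies $a_n\le\frac34a_m+C(\varepsilon_m+\psi_m)$. Since $m\to\infty$ with $n$, it follows that $a_n\to0$. ∎

### A.5. Proof of Lemma 6

Put $\tau=\varepsilon_mT$ and $\omega=\max_{m\le k\le n}|\rho_k-\rho_m|$. Assumption 2 gives $1\le\varepsilon_k/\varepsilon_{k+1}\le1+K\beta_k$, and hence
$$h\le\tau\le he^{Kh}.\tag{13}$$
Summation by parts in (2) gives
$$u_n-u_m=\frac{\rho_n-\rho_m}{\varepsilon_m}+\sum_{k=m}^{n-2}\Big(\frac1{\varepsilon_{k+1}}-\frac1{\varepsilon_k}\Big)(\rho_n-\rho_{k+1}).$$
It follows that
$$|\rho_n-\rho_m-\varepsilon_m(u_n-u_m)|\le K\tau\omega.\tag{14}$$

Let $H\in\mathcal H$ be nearest to $U_m$, and set $\Gamma_{m,\pi}=\varepsilon_m(H-P_\pi^\infty H)(o)$. These numbers are nonnegative, with minimum zero, because $g(H)=H$. Let $f=r-\rho_mc$. Comparison and Lemmas 4 and 5 give
$$\varepsilon_m\|U_n-g(H+Tf)\|\le\varepsilon_md(U_m)+C\tau\omega+CR_n(\varepsilon_m+\psi_m).$$
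Evaluate this at $o$, and use (14) and $|u_m-H(o)|\le d(U_m)$. The result is
$$\Big|\rho_n-\rho_m-\max_\pi\{\tau\kappa_\pi(\rho_m)-\Gamma_{m,\pi}\}\Big|\le C\tau\omega+o(1)R_n.\tag{15}$$

The maximum has absolute value at most $C\tau R_n$, and $\omega\le2R_n$. Applying (15) at every endpoint in $[m,n]$ thus gives $\omega\le(Ch+o(1))R_n$. Substitute this into (15), and replace $\tau$ by $h$ using (13). ∎

### A.6. Proof of Lemma 7

*Boundedness.* The maximum in Lemma 6 lies between $h\min_\pi\kappa_\pi(\rho_m)$ and $h\max_\pi\kappa_\pi(\rho_m)$. It therefore equals $h(\bar r-\bar c\rho_m)$ for some $|\bar r|\le\|r\|$ and $\bar c\in[c_0,c_1]$. Fix a small $\eta>0$. For large $n$, choose $m$ with $h\in[\eta,2\eta]$. Then
$$|\rho_n|\le(1-c_0\eta+4C\eta^2+o(1))R_n+C\le(1-c_0\eta/2)R_n+C.$$
If $\{\rho_n\}$ were unbounded, we would have $|\rho_n|=R_n-1\to\infty$ along a subsequence, contradicting this inequality.

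From here on we fix a sample path, and constants may depend on $\sup_nR_n$.

*Limit paths.* Lemma 6 gives $|\rho_n-\rho_m|\le Ch+o(1)$. By the Arzelà–Ascoli argument, the shifts have convergent subsequences, and every limit path $z$ is bounded and Lipschitz.

Fix $s$. Choose $m_i$ with $\sigma_{m_i}-s_i\to s$, and pass to a subsequence on which each $\Gamma_{m_i,\pi}$ has a limit $\Gamma_\pi\in[0,\infty]$. Then $\min_\pi\Gamma_\pi=0$, and
$$\Big|z(s+h)-z(s)-\max_\pi\{h\kappa_\pi(z(s))-\Gamma_\pi\}\Big|\le Ch^2,\qquad0\le h<1.$$
So the right derivative $q(s)$ exists and equals $\max\{\kappa_\pi(z(s)):\Gamma_\pi=0\}$.

The maximum is convex in $h$, so $z(s+2h)-2z(s+h)+z(s)\ge-6Ch^2$ for $0\le h<1/2$. Thus $z(s)+3Cs^2$ is convex. Consequently $q(s)+6Cs$ is nondecreasing and right-continuous.

*Monotonicity.* Suppose $q(s_0)<0$, and let
$$s_1=\inf\{s\le s_0:q\le q(s_0)\text{ on }[s,s_0]\}.$$
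Assume that $s_1$ is finite. Right-continuity gives $q(s_1)\le q(s_0)$. For $s<s_1$ close to $s_1$,
$$q(s)\le q(s_1)+6C(s_1-s)<0,$$
and so $z(s)>z(s_1)$. Choose $\pi$ with $q(s)=\kappa_\pi(z(s))$. Then $\kappa_\pi(z(s_1))\le q(s_1)+O(s_1-s)$. Since $\Pi$ is finite, this forces $\kappa_\pi(z(s_1))\le q(s_1)$ when $s$ is close enough to $s_1$. As $\kappa_\pi$ is decreasing,
$$q(s)\le\kappa_\pi(z(s_1))\le q(s_0).$$
This contradicts the definition of $s_1$.

Hence $q\le q(s_0)<0$ on all of $(-\infty,s_0]$, which is impossible because $z$ is bounded. Therefore $q\ge0$ everywhere. ∎

### A.7. Proof of Theorem 1

**Part (i).** Suppose $\liminf\rho_n<\limsup\rho_n$. Choose levels $x<x'$ strictly between them, with $\kappa_\pi(x)\ne0$ for every $\pi$. There are times $s_i'<s_i$ tending to infinity such that $\bar\rho(s_i')=x'$, $\bar\rho(s_i)=x$, and $\bar\rho\ge x$ on $[s_i',s_i]$. By Lemma 6, $s_i-s_i'\ge h_0$ for some $h_0>0$ and all large $i$.

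A limit path of the shifts by $s_i$ satisfies $z(0)=x$ and $z\ge x$ on $[-h_0,0]$. Being nondecreasing, it equals $x$ on this interval. Its derivative there is zero, so $\kappa_\pi(x)=0$ for some $\pi$, a contradiction. Thus $\rho_n$ has a limit $\rho_\infty$.

Let $f=r-\rho_\infty c$. For fixed $m$, comparison gives $\|X^m_n-\Phi^f_{m,n}(0)\|=o(t_n)$. Lemmas 4 and 5 then give $\limsup_n\|U_n/t_n-g(f)\|\le C\delta_m$. Letting $m\to\infty$ shows that $U_n/t_n\to g(f)$. In particular, $u_n/t_n\to\kappa(\rho_\infty)$.

By (2), the series $\sum_k\varepsilon_k(u_{k+1}-u_k)$ converges, so Kronecker's lemma gives $\varepsilon_nu_{n+1}\to0$. Assumption 2 gives $1/\varepsilon_n\le Ct_n$, and hence $u_n/t_n\to0$. Therefore $\rho_\infty=\rho^*$ and $Q_n/t_n\to g^*$.

**Removing the drift.** Put
$$y_n=\rho_n-\rho^*,\qquad\tilde U_n=U_n-t_ng^*,\qquad D_n=\operatorname{dist}(\tilde U_n,\mathcal Q).$$
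Given $m$, define
$$\tilde X_m=\tilde U_m,\qquad\tilde X_{k+1}=\tilde X_k+\alpha_k(F\tilde X_k-\tilde X_k-y_kc).$$
Comparison with a fixed point of $F$, together with part (i), shows that $\sup_{k\ge m}\|\tilde X_k\|/t_k\to0$ as $m\to\infty$. So, for large $m$, every action that maximizes $\tilde X_k+t_kg^*$ also maximizes $g^*$. Thus $M(\tilde X_k+t_kg^*)=M^*\tilde X_k+t_kMg^*$. Since $g^*$ is harmonic, induction gives $X^m_k=\tilde X_k+t_kg^*$. Lemma 5 now reads
$$\|\tilde U_n-\tilde X_n\|\le C\delta_m(\ell_m+T).\tag{16}$$
For the rest of this proof, $d_0$ and $T_0$ are the constants of Lemma 3 for $G=F$, with $d_0$ taken finite.

**Part (ii).** Let $m$ be the largest index with $t_n-t_m\ge T_0$. Lemma 3, comparison and (16) give
$$D_n\le D_m-\tfrac12\min\{D_m,d_0\}+o(1).$$
For each $\eta\in(0,d_0)$, this implies $D_n\le\max\{D_m-\eta/4,\eta\}$ for all large $n$. Iterating shows that $D_n\to0$. Since $\mathcal Q$ is invariant under adding constants, $\operatorname{dist}(Q_n-t_ng^*,\mathcal Q_0)\le2D_n\to0$.

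For large $n$, a policy $\pi$ that is greedy for $Q_n$ maximizes $g^*$ and attains $M^*\tilde U_n$. Hence $P_\pi g^*=g^*$ and
$$\|f^*-g^*+P_\pi\tilde U_n-\tilde U_n\|=\|F\tilde U_n-\tilde U_n\|\le2D_n.$$
Apply $P_\pi^\infty$ and evaluate at $o$ to obtain $|\kappa_\pi(\rho^*)|\le2D_n$. Since $\Pi$ is finite, $\kappa_\pi(\rho^*)=0$ once $n$ is large.

**Part (iii).** Fix a small $\eta>0$. Starting from a large index, let $n_{j+1}$ be the first $n$ with $\sigma_n-\sigma_{n_j}\ge\eta$. For large $j$, we have $h_j=\sigma_{n_{j+1}}-\sigma_{n_j}\in[\eta,2\eta]$. Write $m=n_j$ and $\Delta_j=\varepsilon_mD_m$. For $n\in[n_j,n_{j+1}]$, define $\tau$ and $\omega$ as in A.5.

*Step 1: the ratio error.* Let $B\in\mathcal Q$ be nearest to $\tilde U_m$, and define
$$E_m=0,\qquad E_{k+1}=(1-\alpha_k)E_k+\alpha_k\big[PM^*(B+E_k)-PM^*B-y_mc\big].$$
By comparison, $\|\tilde X_n-B-E_n\|\le D_m+CT\omega$. If $\pi$ attains $M^*B$, then for every $E$,
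$$P_\pi E\le PM^*(B+E)-PM^*B\le PME.$$
So (5) and (6), applied to the reward $-y_mc$, bound $E_n$ from below and above. They give
$$|E_n(o)+\bar cTy_m|\le C|y_m|\quad\text{for some }\bar c\in[c_0,c_1].$$
Recall that $\tilde U_k(o)=u_k$. Combining these estimates with (14) and (16) yields
$$|y_n-(1-\bar c\tau)y_m|\le C(\tau\omega+\varepsilon_m|y_m|+\Delta_j+\psi_m),\tag{17}$$
where $C$ does not depend on $\eta$.

Take $\eta$ small, and then $j$ so large that $\varepsilon_m\le\eta^2$. Maximizing (17) over the window and absorbing the term $C\tau\omega$ gives $\omega\le C(\eta|y_m|+\Delta_j+\psi_m)$. Therefore
$$\bar y_j:=\max_{n_j\le k\le n_{j+1}}|y_k|\le C(|y_m|+\Delta_j+\psi_m),\tag{18}$$
$$|y_{n_{j+1}}|\le(1-c_0h_j+Ch_j^2)|y_m|+C_1(\Delta_j+\psi_m).\tag{19}$$

*Step 2: the distance to $\mathcal Q$.* The window has fast length at least $\eta/\varepsilon_m$. Split it into $J\ge\eta/(C\varepsilon_m)$ blocks with fast lengths in $[T_0,2T_0+1]$. On each block, the terms $y_kc$ perturb the recursion of Lemma 3 by at most $C_2\bar y_j$. For large $j$, this is at most $d_0/4$.

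It follows that, over each block, the quantity $x=(\operatorname{dist}(\tilde X_k,\mathcal Q)-2C_2\bar y_j)^+$ is replaced by at most $\max\{x-d_0/4,\,x/2\}$. At the end of the window it is at most $\max\{D_m-Jd_0/4,\,D_m/2\}$. With (16), this gives
$$\Delta_{j+1}\le\max\{\Delta_j-\eta/C,\ \Delta_j/2\}+C(\varepsilon_m\bar y_j+\psi_m).$$
The last term tends to zero, so $\Delta_j\to0$, and eventually the maximum equals $\Delta_j/2$. By (18), for large $j$,
$$\Delta_{j+1}\le\tfrac23\Delta_j+C\varepsilon_m|y_m|+C\psi_m.\tag{20}$$

*Step 3: combining the bounds.* Put $L_j=|y_{n_j}|+6C_1\Delta_j$, and fix $\gamma'\in(\gamma,c_0)$. For small $\eta$ and large $j$, (19) and (20) give
$$L_{j+1}\le\max\{1-c_0h_j+Ch_j^2,\ \tfrac56\}L_j+C\psi_{n_j}\le e^{-\gamma'h_j}L_j+C\psi_{n_j}.$$
Unrolling this recursion and using (3) gives
$$L_j\le C\psi_{n_j}\sum_{i\ge0}e^{-(\gamma'-\gamma)\eta i}=O(\psi_{n_j}).$$
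Finally, (18) and (3) extend the bound on $|y_n|$ to all $n$. ∎

### A.8. Proof of Corollary 1

Both families of stepsizes satisfy Assumption 2. The proof of Lemma 5 with $\ell_n=t_n$ is valid for every MDP, so we may use that value throughout.

In (a), $t_n\asymp n^{1-\lambda}$, which gives
$$\psi_n\asymp n^{1-\mu-\lambda/2}\sqrt{\log n},\qquad t_n\delta_n\asymp n^{1-3\lambda/2}\sqrt{\log n}.$$
In (b), $t_n\asymp\log^{3/2}n$, which gives $\psi_n\asymp n^{-1/2}\log^2n$ and $t_n\delta_n\to0$.

In both cases $\psi_m/\psi_n\le C(n/m)^{1/2}$. So (3) holds whenever $n\beta_n\to\infty$, which covers (b) and the case $\mu<1$. If $\mu=1$, then $\sigma_n-\sigma_m\ge\log(n/m)$, and (3) holds with $\gamma=\lambda/2$. ∎

### A.9. Proof of Proposition 1

Let $B_n=R_n+\max_{k\le n}d(U_k)$ and $\xi_k=(\hat P_k-P)MU_k$. Harmonic vectors are constant, so $\|\xi_k\|\le2B_k$. The martingale $\sum_k\alpha_k\xi_k/B_k$ therefore converges a.s. Since $B_k$ is nondecreasing, summation by parts shows that $S_k=\sum_{j=m}^{k-1}\alpha_j\xi_j$ satisfies $\|S_k\|\le o(1)B_k$, uniformly in $k\ge m$. Comparing $U_k-S_k$ with $X^m_k$ gives
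$$\|U_n-X^m_n\|\le(1+2T)\,o(1)B_n.\tag{21}$$

Lemma 3 with $G=PM$ now gives $d(U_n)\le(\frac12+o(1))B_n+CR_n$. Hence $B_n\le CR_n$, with a constant that depends on the path. Since $|v_k|\le2B_k$, the ratio estimate moves by $o(1)R_n$ over windows of bounded fast length.

Consider the map $G_nX=r-\rho_nc-\kappa(\rho_n)\mathbf 1+PMX$. By A.1, it has a fixed point $b$. Since $\|PMb-b\|\le CR_n$, Lemma 3(a) with $G=PM$ gives $d(b)\le CR_n$. After adding a constant, $b$ lies within $CR_n$ of $U_m$. The residual of $G_n$ is unchanged by adding constants, so (4), comparison and (21) give
$$\|G_nU_n-U_n\|\le(C/\sqrt T+o(1))R_n$$
on windows of bounded fast length $T$. As $T$ can be taken arbitrarily large, the left side is $o(1)R_n$.

At the index $o$, this says $v_n=\kappa(\rho_n)+o(1)R_n$. With $y_n=\rho_n-\rho^*$, we obtain
$$\frac{|y_{n+1}|}{R_{n+1}}\le(1-c_0\beta_n)\frac{|y_n|}{R_n}+o(\beta_n).$$
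So $y_n/R_n\to0$. This forces $R_n$ to be bounded, and hence $y_n\to0$. Here $g^*=0$ and $M^*=M$, so $\|FU_n-U_n\|\to0$. Lemma 3(a) gives $\operatorname{dist}(U_n,\mathcal Q)\to0$, and the remaining claims follow as in the proof of Theorem 1(ii). ∎

## B. Proofs of the Lower Bounds

Let $\zeta_k=\pm1$ record the successor drawn in round $k$ for the action that leaves state $0$. These are independent uniform signs.

### B.1. A fluctuation bound

**Lemma 8.** *Let $\alpha_n=n^{-\lambda}$ with $0<\lambda<1$, and put $I_n=\{k:1/20\le t_n-t_k\le1/10\}$. Let $S_n=\sum_{k<n}w_{k,n}\zeta_k$ have deterministic coefficients. Suppose that, for large $n$, $w_{k,n}\ge\alpha_nA_n>0$ for all $k\in I_n$. Then $\limsup_n|S_n|/(A_n\delta_n)>0$ a.s.*

*Proof.* We have $|I_n|\sim1/(20\alpha_n)$. For large $n$, split $I_n$ into $L=\lfloor(1-\lambda)(\log n)/3\rfloor$ groups, each of size at least $1/(40\alpha_nL)$.

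A weighted sum of independent signs is symmetric, and its fourth moment is at most three times its squared variance. By the Paley–Zygmund inequality, it is at least half its standard deviation with probability at least $3/32>e^{-3}$. This happens in all $L$ groups with probability at least $n^{-(1-\lambda)}$, and in that case
$$\sum_{k\in I_n}w_{k,n}\zeta_k\ge\tfrac12A_n\sqrt{\alpha_nL/40}\ge A_n\delta_n/C.$$
By symmetry,
$$\Pr\big(|S_n|\ge A_n\delta_n/C\ \big|\ \zeta_k,\ k\notin I_n\big)\ge n^{-(1-\lambda)}.$$

Let $n_i$ be the first index with $t_{n_i}\ge i$. For large $i$, we have $I_{n_i}\subset[n_{i-1},n_i)$ and $n_i^{1-\lambda}\asymp i$. The conditional probabilities along $n_i$ therefore have a divergent sum. Lévy's conditional Borel–Cantelli lemma completes the proof. ∎

### B.2. Proof of Theorem 2

Put $y_n=\rho_n-2$ and $W_n=-\sum_{k<n}\alpha_ky_k$. In both instances, (1) gives $U_n(\pm)=W_n\pm t_n$. Write the entry of $U_n$ for the action that leaves state $0$ as $W_n+Z_n$. Then
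$$Z_{n+1}=Z_n+\alpha_n(t_n\zeta_n-Z_n).$$

**Part (i).** On Instance A, $v_n=W_n+Z_n-u_n$, and so
$$v_{n+1}=v_n+\alpha_n(t_n\zeta_n-Z_n-v_n-y_n),\qquad y_{n+1}=y_n+\beta_nv_n.$$
Thus $(Z_n,v_n,y_n)$ solves a linear system started at zero. Its transition matrix at step $j$ differs from the identity by at most $3\alpha_j$ in norm.

At step $k+1$, the coefficient of $\zeta_k$ in this vector is $\alpha_kt_k(1,1,0)$. Over a further fast time of at most $1/10$, it changes by at most $(e^{3/10}-1)\alpha_kt_k<\alpha_kt_k/2$. For large $n$ and $k\in I_n$, the coefficient of $\zeta_k$ in $y_n$ is therefore at least
$$\tfrac12\alpha_kt_k\sum_{j=k+1}^{n-1}\beta_j\ge\alpha_n\varepsilon_nt_n/C.$$
Lemma 8 gives the claim, because $\varepsilon_nt_n\delta_n\asymp n^{1-\mu-\lambda/2}\sqrt{\log n}$. This quantity tends to infinity when $\lambda+2\mu\le2$.

**Part (ii).** On Instance B, let $E_n$ be the Q-value of leaving state $0$ minus that of staying. Whenever $E_n\ge0$, (1) gives
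$$E_{n+1}=E_n+\alpha_n(t_n\zeta_n-Z_n+1-E_n).$$
Define $S_1=0$ and $S_{n+1}=S_n+\alpha_n(t_n\zeta_n-Z_n-S_n)$. On the event that $E_n\ge0$ for all large $n$, we have $E_n-S_n\to1$, and so $\liminf S_n\ge-1$. It therefore suffices to show that $\liminf S_n=-\infty$ a.s.

The argument of part (i), applied to the linear system $(Z_n,S_n)$, shows that the coefficient of $\zeta_k$ in $S_n$ is at least $\alpha_nt_n/C$ for $k\in I_n$. When $\lambda\le2/3$, we have $t_n\delta_n\to\infty$, so Lemma 8 gives $\limsup|S_n|=\infty$ a.s.

The sequence $S_n$ is an odd function of the signs, so the event $\{\liminf S_n=-\infty\}$ has probability at least $1/2$. Changing finitely many signs changes $Z_n$, and hence $S_n$, by $o(1)$. The event is thus a tail event, and by Kolmogorov's zero-one law it has probability one. ∎
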